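# An Elementary Proof of a Corrected Sure Screening Theorem for Marginal Empirical Likelihood in Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Zhang, Wang and Lu (2019) stated a sure screening theorem for B-spline marginal empirical likelihood in additive models. We show that the theorem is false as printed, and give a short, self-contained proof of a corrected version. Three conditions are added: the splines have short supports, the design density is bounded above and below when the smoothness exceeds one, and the constant governing the number of splines is large enough. Each active variable is then retained, apart from an exponentially small probability, at every threshold up to a small multiple of $n^{1-2\kappa}$, where $\kappa$ is the signal exponent. This order cannot be raised. For sub-exponential responses and thresholds of the printed form below this order, the exponent of the failure probability also has the best possible order. The proof sums one deterministic inequality over the basis and applies Markov's inequality once. It needs no large deviation theorem and no spline approximation theorem.

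**Keywords:** empirical likelihood; sure screening; additive model; partition of unity

**2010 Mathematics Subject Classification:** Primary 62G05; Secondary 62E20

## §1. Introduction

When covariates far outnumber observations, a regression analysis often begins by discarding those with a small marginal statistic. Such a rule has the sure screening property if it keeps all active covariates with probability tending to one. Fan and Lv [1] established this property for correlation ranking in linear models, and Fan et al. [2] for spline regression in additive models. Chang et al. [3] ranked covariates by a marginal empirical likelihood ratio, and treated a kernel version in [4]. Zhang et al. [5] combined this ratio with B-splines.

The main result of [5] is its Theorem 1, together with the resulting union bound in its Theorem 2. The argument there rests on a spline approximation theorem and on Theorem 1 of [3]. The latter is proved in the supplement to [3] by large deviation theory [6].

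This result cannot be proved at its printed strength, because it is false. Under its assumptions an active variable can be lost with probability tending to one. We therefore add a condition, A5 below, and correct the range of thresholds and the exponent. Examples show that the design and basis-size parts of A5 cannot be dropped, and that the order of the largest threshold is sharp. For sub-exponential responses and thresholds of the printed form below that order, they show that the exponent is sharp too.

The simplification comes from treating all basis functions together. A small empirical likelihood ratio forces a deterministic bound on a sample sum. Since the B-splines add up to one, these bounds add up to a bound on a single sum of independent variables, to which Markov's inequality applies. No Lagrange multiplier has to be located, and no spline is fitted to the regression function.

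Several ingredients are known. Bounding the ratio from below with a trial multiplier is weak duality for empirical likelihood; see Owen [7], and Waudby-Smith and Ramdas [8] for its betting form. As far as we recall, a multiplier scaled by the sample maximum is also used in the supplement to [3]. Gupta et al. [9] bound the ratio from below through the sample variance and maximum, and our Lemma 7 is a variant of such bounds, arranged so that it can be summed. Truncation followed by exponential Markov is classical [10]. The affine weights in Lemma 10 are also standard; see, for example, Ram and Ramdas [11]. What this note adds is the summation over the basis, the corrected rates and the counterexamples.

Section 2 describes the procedure and states the theorems. Section 3 presents the examples. All proofs are in Section 4.

## §2. Marginal Empirical Likelihood for the Additive Model

### 2.1 Model and Notation

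We observe $n$ independent copies $(X_{i1},\ldots,X_{ip},Y_i)$ of $(X_1,\ldots,X_p,Y)$, where
$$Y=\sum_{j=1}^p m_j(X_j)+\varepsilon,\qquad X_j\in[0,1],\qquad \mathsf E\varepsilon=0 .$$
The dimension and the distribution may depend on $n$. Write
$$\mathscr M_*=\{j:\mathsf E\,m_j(X_j)^2>0\},\qquad s=|\mathscr M_*|,\qquad f_j(x)=\mathsf E(Y\mid X_j=x).$$
Let $B_1,\ldots,B_N$ be the normalized B-splines of a fixed degree $l$ on $[0,1]$. They satisfy
$$B_k\ge0,\qquad \sum_{k=1}^N B_k=1. \tag{1}$$

### 2.2 The Screening Statistic

For real numbers $z_1,\ldots,z_n$, the empirical likelihood ratio for a zero mean is
$$\ell(z_1,\ldots,z_n)=-2\ln\max\Big\{\prod_{i=1}^n nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_iz_i=0\Big\}.$$
It equals $+\infty$ if no strictly positive weights are feasible. Let $\ell_{jk}(0)$ be this ratio for $z_i=B_k(X_{ij})Y_i$. The rule of [5] is
$$\ell_j(0)=\max_{k\le N}\ell_{jk}(0),\qquad \widehat{\mathscr M}_{\gamma_n}=\{j:\ell_j(0)\ge\gamma_n\}.$$

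### 2.3 Main Results

The assumptions of [5] are as follows, with A3 rounded so that $N$ is an integer.

**A1** For an integer $r\ge0$ and $\alpha\in(0,1]$ with $d=r+\alpha>1/2$, every $f_j$ satisfies $|f_j^{(r)}(x)-f_j^{(r)}(y)|\le K|x-y|^\alpha$ on $[0,1]$.

**A2** For all $j\in\mathscr M_*$, $\mathsf E|f_j(X_j)|\ge a_n:=c_1N^{1/2}n^{-\kappa}$, where $c_1>0$ and $0<\kappa<d/(2d+1)$.

**A3** $N$ is the least positive integer with $N^{-d-1/2}\le c_3n^{-\kappa}$, where $c_3>0$.

**A4** For positive constants $T_1,T_2,\iota_1,\iota_2$ and all $z>0$,
$$\mathsf P\{|X_j|>z\}\le T_1e^{-T_2z^{\iota_1}},\qquad \mathsf P\{|Y|>z\}\le T_1e^{-T_2z^{\iota_2}}.$$

The bounded variance of $Y$, also assumed in [5], follows from A4. Put
$$q=\iota_2,\qquad \iota=\frac{\iota_1\iota_2}{\iota_1+\iota_2},\qquad \nu=\frac{2\kappa}{2d+1},\qquad \tau_*=\frac{1-2\kappa-\nu}{2}.$$
Since $\nu<1/(2d+1)<\min\{1/2,\,1-2\kappa\}$, we have $0<\tau_*<(1-\kappa)/2$ and
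$$N\asymp n^\nu,\qquad N=o(n^{1/2}\wedge n^{1-2\kappa}),\qquad N^{-d}\le \frac{c_3}{c_1}a_n=(1+o(1))N^{-d}. \tag{2}$$

It is claimed in [5] that under A1–A4, for a constant $c_5>0$ and $\gamma_n=c_5^2Nn^{2\tau}$ with $0<\tau<(1-\kappa)/2$,
$$\max_{j\in\mathscr M_*}\mathsf P\{\ell_j(0)<\gamma_n\}\le\exp\big(-C_1Nn^{(1-\kappa)\wedge[(1-\kappa-\tau)\iota/2]}\big). \tag{3}$$
This is the first of two printed cases, and its side condition always holds. In the second case, the first entry of the minimum is $(1-\kappa/2)/(1+\delta)$, where $\delta=(2/\iota-1)_+$. Section 3 refutes both cases. We add the following assumption.

**A5**

(i) Each $B_k$ vanishes outside an interval of length $c_2/N$.

(ii) If $d>1$, each active $X_j$ has a density on $[0,1]$ with values in $[K_1,K_2]\subset(0,\infty)$.

(iii) $c_3\le c_1/(4D)$, where $D$ is the constant in Lemma 9.

Part (i) holds for equally spaced knots, and is implicit in the approximation rate $N^{-d}$ used in [5]. Parts (ii) and (iii) correspond to Conditions B and F of [2].

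**Theorem 1** Assume A1–A5. There are positive constants $c_0,C_1$, depending only on $T_1,T_2,q$, such that for all large $n$ and all $1\le\gamma_n\le c_0c_1^2n^{1-2\kappa}$,
$$\max_{j\in\mathscr M_*}\mathsf P\{\ell_j(0)<\gamma_n\}\le e^{-C_1\Lambda_n},\qquad
\Lambda_n=\min\Big\{na_n^2,\ N^{q\wedge1}\Big(\frac{na_n}{N\gamma_n}\Big)^q\Big\}.$$

**Theorem 2** Under the conditions of Theorem 1,
$$\mathsf P\{\mathscr M_*\subset\widehat{\mathscr M}_{\gamma_n}\}\ge1-se^{-C_1\Lambda_n}.$$
In particular, sure screening holds if $\ln p=o(\Lambda_n)$.

The theorems cover $\gamma_n=c_5^2Nn^{2\tau}$ for every $c_5>0$ and $0<\tau<\tau_*$. For these thresholds,
$$\Lambda_n\asymp Nn^{\rho},\qquad \rho=(1-2\kappa)\wedge\big[q(1-\kappa-2\tau-3\nu/2)-\nu(1-q)_+\big].$$
Thus, under A1–A5 and for $\tau<\tau_*$, both printed bounds hold for large $n$ whenever
$$(1-\kappa-\tau)\iota/2\le\rho. \tag{4}$$
In the case of equality, the constant may also depend on $c_1,c_3,c_5,d$. If $q\ge1$ and (4) fails, Examples 5 and 6 show that (3) is false even under A5.

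## §3. Counterexamples and Lower Bounds

In this section the knots are equally spaced, and $\gamma_n=c_5^2Nn^{2\tau}$ with arbitrary fixed $c_5,\tau>0$. There is one active covariate $X=X_1$. Independent inactive covariates may be added freely.

Let $\mathsf P_f$ be the law under which $X$ is uniform on $[0,1]$, $Y\in\{-1,1\}$ and $\mathsf E(Y\mid X)=f(X)$. In every example we take $m_1=f_1$, so the error has conditional mean zero. Assumption A4 holds with $T_1=e$ and $T_2=1$. All assertions concern large $n$.

**Example 3** (A signal orthogonal to the splines.) Take a nonzero smooth function with compact support in $(0,1)$, and let $\phi$ be the 1-periodic extension of its $(l+1)$th derivative. Let $\Delta$ be the knot spacing, and put $f(x)=\epsilon\Delta^d\phi(x/\Delta)$ with a small fixed $\epsilon>0$. If $c_1<c_3\epsilon\int_0^1|\phi|$, then $\mathsf P_f$ satisfies A1–A4 and A5(i),(ii), but
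$$\mathsf P_f\{\ell_1(0)<\gamma_n\}\to1.$$
Hence Theorems 1 and 2 of [5] fail for every admissible $d,\kappa,\tau$.

**Example 4** (A concentrated design.) Let $d>1$, and choose $x_0\in(0,1)$ that is not a knot. Let $X$ be uniform on $[x_0-\epsilon_n,x_0+\epsilon_n]$, and let $Y=\pm1$ have conditional mean $f(X)$, where $f(x)=(x-x_0)/\epsilon_n$. Take $c_3$ as small as desired. For sufficiently small $\epsilon_n$, A1–A4 and A5(i) hold, but $\mathsf P\{\ell_1(0)<\gamma_n\}\to1$.

**Example 5** (A linear signal.) Let $f(x)=4a_n(x-1/2)$, with $c_3$ as in A5(iii). Then $\mathsf P_f$ satisfies A1–A5 and $\ell_1(0)=O_{\mathsf P}(n^{1-2\kappa})$. Sure screening therefore fails at every threshold of larger order, and in particular for $\tau_*<\tau<(1-\kappa)/2$. Moreover, for every $\tau>0$,
$$\mathsf P_f\{\ell_1(0)<\gamma_n\}\ge\tfrac12\exp(-8na_n^2).$$

**Example 6** (Rare outliers.) Let $\tau<\tau_*$, let $c_3$ be as in A5(iii), and put $u=Lna_n/(N\gamma_n)$ with a large constant $L$. Draw $(X,Y)$ from $\mathsf P_f$ with $f(x)=8a_n(x-1/2)$. Independently, with probability $\pi=e^{-u^q}$, replace $Y$ by $\pm u$ with a fair sign. Then A1–A5 hold, and
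$$\mathsf P\{\ell_1(0)<\gamma_n\}\ge\tfrac12\exp(-3Nu^q).$$

For $q\ge1$ and $0<\tau<\tau_*$, Examples 5 and 6 match the two terms of $\Lambda_n$, so its order is optimal. For $q<1$ they leave a gap of at most a factor $N^{1-q}$ in the exponent, which we do not close.

The argument in [5] breaks at three points:

1. The spline approximation error is added to the signal instead of being subtracted; compare Example 3.
2. Its displays (7) and (8) treat one B-spline as bounded away from zero, and infer a moment of order $a_n$. In Example 5 every $\mathsf E[B_k(X)Y]$ is $O(a_n/N)$.
3. The product $n(n^{-\kappa})^2$ is evaluated as $n^{1-\kappa}$.

## §4. Proofs

Theorems 1 and 2 use only Lemmas 7–9.

**Lemma 7** For $\gamma\ge1$ and $M>0$, define
$$\psi(z)=\begin{cases}z^2/M,&|z|\le M,\\ 2\gamma|z|,&|z|>M.\end{cases}$$
If $\ell(z_1,\ldots,z_n)\le\gamma$, then $\big|\sum_i z_i\big|\le\gamma M+\sum_i\psi(z_i)$.

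**Proof** Let $w_i$ be the maximizing weights, $R=\max\{M,|z_1|,\ldots,|z_n|\}$ and $\lambda=\pm1/(2R)$. The positive numbers $nw_i(1+\lambda z_i)$ have average one, so their product is at most one. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\frac\gamma2\ge\sum_i\ln(1+\lambda z_i)\ge\lambda\sum_i z_i-\lambda^2\sum_i z_i^2 .$$
Hence $|\sum_i z_i|\le\gamma R+\sum_i z_i^2/(2R)$. Now use $R\le M+\sum_i|z_i|1\{|z_i|>M\}$ and $z_i^2/R\le\min\{z_i^2/M,|z_i|\}$. □

Put $b=T_2/4$ and $G=\exp\{b(1+|Y|^q)\}$. Integrating the tail bound for $Y$ gives a constant $A\ge1$, depending only on $T_1,T_2,q$, such that
$$\mathsf E[(1+Y^2)G^2]\le A.$$
Let $c=\min\{b,1/(8A)\}$.

**Lemma 8** Let $(X_i,Y_i)$, $i\le n$, be independent copies of a pair $(X,Y)$, where $Y$ satisfies the tail bound in A4. Let $B_1,\ldots,B_N$ be any measurable functions satisfying (1), and let $\ell_k$ be the ratio for $z_i=B_k(X_i)Y_i$. Suppose that
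$$\sum_k|\mathsf E[B_k(X)Y]|\ge\mu,\qquad 0<\mu\le\frac14,\qquad 1\le\gamma\le\frac{n\mu^2}{16AN}.$$
Put $M=n\mu/(4N\gamma)$ and $\Lambda=\min\{n\mu^2,N^{q\wedge1}M^q\}$. Then
$$\mathsf P\{\max_k\ell_k\le\gamma\}\le\exp\big(-c\Lambda/4+nAe^{-bM^q}\big)+nT_1e^{-T_2\Lambda}.$$

**Proof** Note that $M\ge4A/\mu>1$. Let $g=\sum_k\sigma_kB_k$, where $\sigma_k$ is the sign of $\mathsf E[B_k(X)Y]$. Then $|g|\le1$ and $\mathsf E[g(X)Y]\ge\mu$. Put $W=g(X)Y-\psi(Y)$, with sample copies $W_i$.

Since $\psi(z)/|z|$ is nondecreasing in $|z|$, we have $\psi(B_k(X)Y)\le B_k(X)\psi(Y)$. Summing Lemma 7 over $k$ and using (1) therefore gives
$$\max_k\ell_k\le\gamma\quad\Longrightarrow\quad\sum_iW_i\le N\gamma M=\frac{n\mu}4. \tag{5}$$

Take $t=c\Lambda/(n\mu)$. The two terms in $\Lambda$ give
$$t\le c\mu\le b/4,\qquad 4t\gamma=\frac{c\Lambda}{NM}\le b\min\{M^{q-1},(NM)^{q-1}\}.$$
As $y^{q-1}$ is monotone, it follows that $4t\le by^{q-1}$ on $[1,M]$ and $4t\gamma\le by^{q-1}$ on $[M,NM]$. Also $|W|\le2|Y|$ if $|Y|\le M$, and $|W|\le3\gamma|Y|$ otherwise. Thus $e^{t|W|}\le G$ whenever $|Y|\le NM$. Consequently,
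$$e^{-tW}1\{|Y|\le NM\}\le1-t\Big(g(X)Y-\frac{Y^2}M\Big)+2t^2Y^2G+G^2e^{-bM^q}. \tag{6}$$
For $|Y|\le M$, this follows from $e^{-x}\le1-x+x^2e^{|x|}/2$. For $|Y|>M$, the bracket is negative and the last term alone is at least $G$.

Since $A/M\le\mu/4$ and $2At\le\mu/4$, the right side of (6) has expectation at most $1-t\mu/2+Ae^{-bM^q}$. By Markov's inequality and independence,
$$\begin{aligned}
\mathsf P\Big\{\sum_iW_i\le\frac{n\mu}4,\ \max_i|Y_i|\le NM\Big\}
&\le e^{tn\mu/4}\big(1-t\mu/2+Ae^{-bM^q}\big)^n\\
&\le\exp\big(-c\Lambda/4+nAe^{-bM^q}\big).
\end{aligned}$$
Finally, $(NM)^q\ge\Lambda$, so $\mathsf P\{\max_i|Y_i|>NM\}\le nT_1e^{-T_2\Lambda}$. Combine these two bounds with (5). □

**Lemma 9** Assume A1 and A5(i),(ii). There is a constant $D$, depending only on the constants in these assumptions, such that for all large $N$ and all $j\in\mathscr M_*$,
$$\sum_k|\mathsf E[B_k(X_j)Y]|\ge\tfrac12\mathsf E|f_j(X_j)|-DN^{-d}.$$

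**Proof** Drop the index $j$. Put $h=c_2/N$ and
$$\omega(x)=\sup\{|f(x)-f(y)|:y\in[0,1],\ |x-y|\le h\}.$$
Choose $x_k$ with $B_k(x_k)>0$, and $\sigma_k\in\{-1,1\}$ with $\sigma_kf(x_k)\ge0$. If $B_k(x)>0$ and $\sigma_kf(x)<0$, then $|f(x)|\le|f(x)-f(x_k)|\le\omega(x)$. So $\sigma_kf\ge|f|-2\omega$ wherever $B_k>0$. By (1),
$$\sum_k|\mathsf E[B_k(X)Y]|\ge\mathsf E\sum_k\sigma_kB_k(X)f(X)\ge\mathsf E|f(X)|-2\mathsf E\,\omega(X). \tag{7}$$
If $d\le1$, then $\omega\le Kh^d$, and $D=2Kc_2^d$ works.

Let $d>1$. For an interval $I$ of length $H$, let $3I$ be the concentric interval of length $3H$. By rescaling and equivalence of norms in finite dimension, there is $C_r\ge1$ such that every polynomial $Q$ of degree at most $r$ satisfies
$$\sup_{3I}|Q'|\le C_rH^{-2}\int_I|Q|.$$
Put $J=4C_rK_2/K_1$. Once $Jh\le1$, we can cut $[0,1]$ into equal intervals $I$ of length $H\in[Jh,2Jh]$. Let $Q$ be the Taylor polynomial of $f$ of degree $r$ at the midpoint of $I$. By A1, $|f-Q|\le\eta:=K(2H)^d$ on $3I\cap[0,1]$. Thus, for $x\in I$,
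$$\omega(x)\le2\eta+hC_rH^{-2}\Big(\int_I|f|+H\eta\Big)\le3\eta+\frac{K_1}{4K_2H}\int_I|f|.$$
Since $\mathsf P\{X\in I\}\le K_2H$ and $K_1\int_0^1|f|\le\mathsf E|f(X)|$, we obtain $\mathsf E\,\omega(X)\le3\eta+\frac14\mathsf E|f(X)|$. Now (7) gives the claim with $D=6K(4Jc_2)^d$. □

**Proof of Theorem 1** Let $j\in\mathscr M_*$. By Lemma 9, A2, (2) and A5(iii),
$$\sum_k|\mathsf E[B_k(X_j)Y]|\ge a_n/4.$$
Take $c_0=1/(256A)$. Since $a_n\to0$, Lemma 8 applies for large $n$ with $\mu=a_n/4$ and $\gamma=\gamma_n$, and $\Lambda\ge16^{-(q\vee1)}\Lambda_n$.

We have $M\ge16A/a_n\asymp N^d$ and $n\mu^2\asymp Nn^{1-2\kappa}$. So $M$ and $\Lambda$ exceed a fixed positive power of $n$, uniformly in $j$ and $\gamma_n$. The bound in Lemma 8 is therefore at most $e^{-c\Lambda/8}$ for large $n$. □

**Proof of Theorem 2** Sum the bound of Theorem 1 over the $s$ active indices. □

Lemma 8 also gives the linear-model screening theorem of [3, Theorem 2], for large $n$ and with a constant that may depend on the signal constant. There the covariates need not be bounded, A4 holds, and $|\mathsf E(X_jY)|\ge c_1n^{-\kappa}$ for active $j$, with $0\le\kappa<1/2$. The threshold is $c_1^2n^{2\tau}$ with $0<\tau<1/2-\kappa$. We have
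$$\mathsf P\{|X_jY|>z\}\le\mathsf P\{|X_j|>z^{\iota/\iota_1}\}+\mathsf P\{|Y|>z^{\iota/\iota_2}\}\le2T_1e^{-T_2z^\iota}.$$
Apply Lemma 8 to the response $X_jY$ with $N=1$ and $\mu=(c_1\wedge\frac14)n^{-\kappa}$. The resulting exponent has order $n^{(1-2\kappa)\wedge[(1-\kappa-2\tau)\iota]}$, which is at least the order in [3].

It remains to verify the examples. With equally spaced knots, the B-splines are rescaled translates of finitely many fixed functions. Hence A5(i) holds, and there is $\beta>0$, depending only on $l$, such that for uniform $X$,
$$\mathsf P\{B_k(X)\ge\beta\}\ge\beta/N\qquad(k=1,\ldots,N). \tag{8}$$

**Lemma 10** (a) Put $S=\sum_i z_i$ and $V=\sum_i z_i^2$. If $V>0$ and $|S|\max_i|z_i|\le V/2$, then $\ell(z_1,\ldots,z_n)\le4S^2/V$.

(b) In the setting of Section 3, suppose that $\|f\|_\infty\to0$, and put $\mu_k=\mathsf E[B_k(X)Y]$. Then, under $\mathsf P_f$,
$$\ell_1(0)=O_{\mathsf P}\big(N+nN\max_k\mu_k^2\big).$$

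**Proof** (a) Weights proportional to $1-Sz_i/V$ are positive and feasible. Their normalizing sum is $n-S^2/V\le n$. Hence
$$\ell\le-2\sum_i\ln(1-Sz_i/V)\le4S^2/V,$$
again by $\ln(1+x)\ge x-x^2$.

(b) Let $S_k,V_k$ be the sums in (a) for $z_i=B_k(X_{i1})Y_i$. By (1), both $\sum_k\operatorname{var}S_k$ and $\sum_k\operatorname{var}V_k$ are at most $n$. Therefore
$$\max_k|S_k-n\mu_k|+\max_k|V_k-\mathsf EV_k|=O_{\mathsf P}(n^{1/2}). \tag{9}$$
By (8), $\mathsf EV_k\ge\beta^3n/N$, and by (2), $n^{1/2}=o(n/N)$. Also $|\mu_k|\le c_2\|f\|_\infty/N=o(1/N)$. With probability tending to one, (a) thus applies to every $k$, with $V_k\ge\beta^3n/(2N)$. The claim follows from (9). □

**Proof for Example 3** We have $f^{(r)}(x)=\epsilon\Delta^\alpha\phi^{(r)}(x/\Delta)$, and $\phi^{(r)}$ is bounded and Lipschitz. So A1 holds for small $\epsilon$. Since $\Delta=1/(N-l)\ge1/N$, (2) gives
$$\mathsf E|f(X)|\ge\epsilon N^{-d}\int_0^1|\phi|\ge a_n.$$
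Integration by parts shows that, on each knot interval, $f$ is orthogonal to all polynomials of degree at most $l$. Thus every $\mu_k$ is zero. Lemma 10(b) gives $\ell_1(0)=O_{\mathsf P}(N)$, whereas $\gamma_n/N\to\infty$. □

**Proof for Example 4** Here $f$ is linear and $r\ge1$, so A1 holds. Also $\mathsf E|f(X)|=1/2\ge a_n$ and $\mathsf EY=0$.

Inside a knot interval, each $B_k$ is either identically zero or strictly positive. Choose $\epsilon_n$ so small that, on the support of $X$, each $B_k$ either vanishes or satisfies $|B_k/B_k(x_0)-1|\le1/n$. In the first case $\ell_{1k}(0)=0$. In the second, rescale to $z_i=Y_iB_k(X_{i1})/B_k(x_0)$, which leaves the ratio unchanged. Then
$$|z_i|\le2,\qquad V\ge n/4,\qquad |S|\le\Big|\sum_iY_i\Big|+1=O_{\mathsf P}(n^{1/2}).$$
Lemma 10(a) gives $\ell_1(0)=O_{\mathsf P}(1)$. □

**Proof for Example 5** The function $f$ is linear with slope tending to zero, and $\mathsf E|f(X)|=a_n$, so the assumptions hold. Since $|\mu_k|\le2c_2a_n/N$, Lemma 10(b) and (2) give $\ell_1(0)=O_{\mathsf P}(n^{1-2\kappa})$.

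Let $F=\{\ell_1(0)<\gamma_n\}$. Applied to the zero function, Lemma 10(b) gives $\mathsf P_0(F)\to1$. By the Cauchy–Schwarz inequality and $\|f\|_\infty=2a_n$,
$$\mathsf P_0(F)^2\le\mathsf P_f(F)\Big(\int_0^1\frac{dx}{1-f(x)^2}\Big)^n\le\mathsf P_f(F)\,e^{8na_n^2}.\qquad\square$$

**Proof for Example 6** Since $\tau<\tau_*$, $u$ grows as a positive power of $n$. The regression function is $(1-\pi)f$, and $\mathsf P\{|Y|>z\}\le e^{1-z^q}$. So the assumptions hold.

Let $F$ be the following event: for each $k\le N$, observations $2k-1$ and $2k$ have responses $u$ and $-u$ and both satisfy $B_k(X_{i1})\ge\beta$, and no other response is replaced. By (8),
$$\mathsf P(F)\ge\Big(\frac{\pi\beta}{2N}\Big)^{2N}(1-\pi)^n\ge e^{-3Nu^q}.$$
Given $F$, the other $n-2N$ observations are independent with law $\mathsf P_f$. Apply (9) to them, noting that $n^{1/2}=o(na_n/N)$ by (2). With conditional probability at least $1/2$, the full sums $S_k=\sum_iB_k(X_{i1})Y_i$ then satisfy
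$$\max_k|S_k|\le Cna_n/N+2Nu,\qquad C=4c_2+1.$$

Fix $k$. One of the terms with index $2k-1$ or $2k$, say $z$, satisfies $zS_k\le0$ and $|z|\ge\beta u$. Put $x=|S_k|/|z|$. Give this term weight $(1+x)/(n+x)$, and every other term weight $1/(n+x)$. These weights are feasible, so
$$\ell_{1k}(0)\le2n\ln(1+x/n)\le\frac{2|S_k|}{\beta u}\le\frac{2C}{\beta L}\gamma_n+\frac{4N}\beta.$$
For $L=4C/\beta$ and large $n$, this is less than $\gamma_n$ for every $k$. □
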